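\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\obs}{\overline{\mathbf{s}}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Q}{\mathbb{Q}}

\title{A short proof of the basis decomposition of admissible functions in weighted coupled cell networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

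\begin{abstract}
Sequeira, Hespanha and Aguiar showed that the response of a cell to its in-neighbors, when it has finite coupling order, is parameterized by finitely many independent functions that are additive in the edge weights. They also gave four equivalent formulas relating these basis components to the coupling components. This work gives a short proof of their theorem in its full generality. If each in-neighbor is repeated several times, the response is a polynomial in the numbers of copies. The coupling components are its Newton coefficients and the basis components are its Taylor coefficients, so both the formulas and the additivity follow by comparing coefficients. Lagrange interpolation of the same polynomial gives their $r$-Stirling formula for the basis components.
\end{abstract}

\noindent\textbf{Key words.} Coupled cell networks, Function decomposition, Polynomial interpolation, Stirling numbers

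\smallskip
\noindent\textbf{AMS subject classifications.} 34A34, 41A05, 11B73

\section{Introduction}

In a network, each cell evolves under the influence of its in-neighbors. The theory of \emph{coupled cell networks} (CCNs) \cite{SGP,GS} calls a function \emph{admissible} when it is compatible with this structure. In the weighted theory of \cite{SAH}, edge weights lie in commutative monoids, and admissible functions are obtained from \emph{oracle components}, which prescribe the response of a cell to every finite list of inputs. This response must ignore the order of the list, the presence of zero weights, and the merging of inputs that have the same type and state.

Sequeira, Hespanha and Aguiar \cite{SHA} solved these constraints for finite coupling order. They first split an oracle component into \emph{coupling components}, by the anchored decomposition \cite{KSWW}. These components still constrain one another. Their main result \cite[Theorem 4.2]{SHA} is an explicit bijection that replaces them with \emph{basis components}, which can be chosen independently. Its proof, the only one we know of, uses a characterization of the coupling components and seven lemmas, which rest on seven more results in a supplement.

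The proof given here rests on one identity. Let $\bt\bs$ be the list that contains $t_c$ copies of the $c$th entry of a list of inputs $\bs$. For an oracle component $\hat f$, with coupling components $f$ and basis components $b$, a direct count gives
\[
\sum_{\bm\ge\zero}\binom{\bt}{\bm}f(\bm\bs)
\;=\;\hat f(\bt\bs)\;=\;
\sum_{\bm\ge\zero}\frac{\bt^{\bm}}{\bm!}\,b(\bm\bs).
\]
The formulas of \cite{SHA} are the change of basis between binomial coefficients and powers. Merging two inputs sets two of the variables equal, which adds the corresponding linear coefficients. This is the additivity of $b$.

The ingredients are classical. Reading a multi-additive map off the coefficient of $t_1\cdots t_n$ in $P(t_1a_1+\dots+t_na_n)$ is the device behind Minkowski's mixed volumes; Khovanskii \cite[Section 2]{Kh} presents it for commutative semigroups. The basis decomposition itself is a network version of the theorem of Mazur and Orlicz \cite{MO} and Djokovi\'c \cite{Dj} that a function with vanishing higher differences is a sum of diagonals of symmetric multi-additive maps. The usual proof of that theorem \cite[Theorem 4]{Al} removes one degree at a time with the polarization formula. To follow it here, one would have to translate the problem to a monoid of in-neighborhoods, and the four formulas would then still have to be derived. We use neither that theorem, nor the polarization formula, nor any result of \cite{SHA}. The contribution of this work is the observation that the identity above yields the bijection and the formulas together.

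Section~\ref{sec:ccn} sets up the formalism and Section~\ref{sec:coupling} recalls the coupling components. Section~\ref{sec:basis} proves the main theorem, and also the two formulas that link $\hat f$ directly with $b$ \cite[Theorems 4.12 and 4.14]{SHA}. Figure~\ref{fig:diagram} shows how the three descriptions are related.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\node (f) at (0,0) {$f$: Newton coefficients};
\node (b) at (7.5,0) {$b$: Taylor coefficients};
\node (h) at (3.75,2) {$\hat f$: values};
\draw[<->,thick] (f) -- node[above left] {\eqref{eq:coupling}} (h);
\draw[<->,thick] (b) -- node[above right] {\eqref{eq:oracle},\,\eqref{eq:inverse}} (h);
\draw[<->,thick] (f) -- node[below] {\eqref{eq:A}--\eqref{eq:D}} (b);
\end{tikzpicture}
\caption{Three descriptions of the polynomial $\bt\mapsto\hat f(\bt\bs)$.}
\label{fig:diagram}
\end{figure}

\section{Weighted CCNs}\label{sec:ccn}

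This section restates the setting of \cite{SHA} in a compact notation.

\subsection{Inputs}

Fix a finite set $T$ of cell types and the type $i\in T$ of the receiving cell. Each $j\in T$ has a state set $\mathbb X_j$ and a commutative monoid of weights $\mathcal M_{ij}$, with operation $\|$ and identity $0_{ij}$. As in \cite{SHA}, the output set $\mathbb Y_i$ is a vector space over a field containing $\Q$. Nothing else is assumed.

An \textbf{input} is a triple $a=(j,w,\xi)$ consisting of a type $j\in T$, a weight $w\in\mathcal M_{ij}$ and a state $\xi\in\mathbb X_j$. It is \textbf{null} if $w=0_{ij}$. Two inputs $a=(j,w,\xi)$ and $a'=(j,w',\xi)$ with the same type and state are \textbf{parallel}, and we then write $a\|a':=(j,w\|w',\xi)$.

An in-neighborhood is a finite list of inputs $\bs=(a_1,\dots,a_n)$, possibly empty and possibly with repetitions. Its length is $|\bs|=n$, and $\cK(\bs)\in\N^T$ counts its entries of each type. Entries and sublists are always counted by position, so a sum over $e\in\bs$ has $n$ terms and a sum over $\obs\subseteq\bs$ has $2^n$ terms.

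\subsection{Admissibility}

Let $V$ be the vector space of all functions $\mathbb X_i\to\mathbb Y_i$.

\begin{defi}
A \textbf{family} is a function $g$ from lists of inputs to $V$ that is invariant under reordering of the list. It has \textbf{finite support} if it vanishes on all sufficiently long lists.
\end{defi}

In the notation of \cite{SHA}, a family is a collection $\{g_i^{\mathbf k}\}_{\mathbf k\ge\zero}$ of permutation invariant functions, through
\[
g(\bs)(x)=g_i^{\cK(\bs)}(x;\mathbf w_{\bs},\mathbf x_{\bs}),
\]
where $\mathbf w_{\bs}$ and $\mathbf x_{\bs}$ are the weights and states in $\bs$. Since $T$ is finite, $g$ has finite support exactly when only finitely many $g_i^{\mathbf k}$ are non-zero.

\begin{defi}
An \textbf{oracle component} is a family $\hat f$ such that
\begin{equation}\label{eq:axioms}
\hat f(a\|a',\bs)=\hat f(a,a',\bs),
\qquad
\hat f(o,\bs)=\hat f(\bs)
\end{equation}
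for all lists $\bs$, parallel inputs $a,a'$ and null inputs $o$.
\end{defi}

\section{Decomposition into coupling components}\label{sec:coupling}

The first decomposition assigns to each list the part of the response that its proper sublists do not account for.

\begin{defi}
The \textbf{coupling components} of a family $\hat f$ form the family $f$ determined by
\begin{equation}\label{eq:coupling}
\hat f(\bs)=\sum_{\obs\subseteq\bs}f(\obs).
\end{equation}
We write $\hat{\mathcal F}_i^{<\infty}$ for the set of oracle components of \textbf{finite coupling order}, that is, those for which $f$ has finite support.
\end{defi}

Equation \eqref{eq:coupling} determines $f(\bs)$ by recursion on $|\bs|$, and the recursion preserves invariance under reordering. Conversely, any family $f$ defines a family $\hat f$ by \eqref{eq:coupling}. From now on $f$ and $\hat f$ are always related in this way, whether or not $\hat f$ is an oracle component.

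\section{Decomposition into basis components}\label{sec:basis}

We now study the response of a cell to repeated inputs.

\subsection{Multiplicity notation}

For $\bs=(a_1,\dots,a_n)$ and $\bm\in\N^n$, let $\bm\bs$ be the list obtained by replacing each $a_c$ with $m_c$ copies of itself. Multi-indexes are compared entrywise, and $\zero$ and $\one$ denote the constant ones. We put
\[
|\bm|=\sum_c m_c,\qquad
\bm!=\prod_c m_c!,\qquad
\bt^{\bm}=\prod_c t_c^{m_c},\qquad
\binom{\bt}{\bm}=\prod_c\binom{t_c}{m_c}.
\]
Both the $\bt^{\bm}$ and the $\binom{\bt}{\bm}$ form bases of $\Q[t_1,\dots,t_n]$, and a polynomial is determined by its values on $\N^n$. Two polynomials that agree on $\N^n$ therefore have the same coefficients in either basis. This remains true for coefficients in $V$, as one sees by taking coordinates in their finite-dimensional span over $\Q$.

\subsection{Stirling numbers}

The unsigned Stirling numbers of the first kind $\St_1$ and the Stirling numbers of the second kind $\St_2$ convert between powers and the falling factorials $(t)_m=m!\binom tm$ \cite[Section 6.1]{GKP}:
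\begin{equation}\label{eq:stirling}
(t)_M=\sum_{m\ge0}(-1)^{M-m}\St_1(M,m)\,t^m,
\qquad
t^M=\sum_{m\ge0}\St_2(M,m)\,(t)_m .
\end{equation}
The usual recurrences, which \cite{SHA} takes as the definition, express the relation $(t)_{m+1}=(t-m)(t)_m$. For $M\ge1$ we have $\St_1(M,1)=(M-1)!$ and $\St_2(M,1)=1$, and both numbers vanish for $M=0$. For multi-indexes we write $\St_1(\bM,\bm)=\prod_c\St_1(M_c,m_c)$, and likewise for $\St_2$.

\subsection{Finite coupling order}

\begin{defi}
A family $b$ is a family of \textbf{basis components} if it is additive in the weights, that is,
\begin{equation}\label{eq:additive}
b(a\|a',\bs)=b(a,\bs)+b(a',\bs)
\end{equation}
for all lists $\bs$ and parallel inputs $a,a'$.
\end{defi}

The three lists in \eqref{eq:additive} have the same value of $\cK$. Hence the members of $b$, denoted ${}^b\!f_i^{\mathbf k}$ in \cite{SHA}, do not constrain one another. The main theorem is the following.

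\begin{theorem}[{\cite[Theorem 4.2]{SHA}}]\label{thm:main}
For families $f$ and $b$ of finite support, the following four identities are equivalent. Each is required for all lists $\bs$, and the last two also for all $\bm\ge\zero$.
\begin{align}
f(\bs)&=\sum_{\bm\ge\one}\frac{1}{\bm!}\,b(\bm\bs),\label{eq:A}\\
b(\bs)&=\sum_{\bm\ge\one}\frac{(-1)^{|\bm|-|\bs|}}{\prod_c m_c}\,f(\bm\bs),\label{eq:B}\\
f(\bm\bs)&=\sum_{\bM\ge\zero}\frac{\bm!}{\bM!}\,\St_2(\bM,\bm)\,b(\bM\bs),\label{eq:C}\\
b(\bm\bs)&=\sum_{\bM\ge\zero}(-1)^{|\bM|-|\bm|}\frac{\bm!}{\bM!}\,\St_1(\bM,\bm)\,f(\bM\bs).\label{eq:D}
\end{align}
They define a bijection between the families $f$ of coupling components of elements of $\hat{\mathcal F}_i^{<\infty}$ and the families $b$ of basis components with finite support.
\end{theorem}

The proof uses two lemmas, neither of which involves the monoids.

\begin{lemma}\label{lem:triangular}
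The map $b\mapsto f$ given by \eqref{eq:A} is a bijection of the set of families of finite support onto itself.
\end{lemma}

\begin{proof}
Write \eqref{eq:A} as $f=b+Db$, where the linear operator $D$ collects the terms with $\bm\ne\one$. Reordering $\bs$ only permutes these terms, so $Db$ is a family. They all involve lists longer than $\bs$. Hence, if $b$ vanishes on lists of length at least $N$, then so does $Db$, and $D^Nb=0$. Thus $I+D$ has the inverse $I-D+D^2-\cdots$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $f$ and $b$ be families of finite support that satisfy \eqref{eq:A}. Then, for every list $\bs=(a_1,\dots,a_n)$,
\begin{equation}\label{eq:oracle}
\hat f(\bs)=\sum_{\bm\ge\zero}\frac{1}{\bm!}\,b(\bm\bs)
=\sum_{k\ge0}\frac1{k!}\sum_{e_1\in\bs}\cdots\sum_{e_k\in\bs}b(e_1,\dots,e_k).
\end{equation}
Moreover, $\hat f(\bt\bs)=P_{\bs}(\bt)$ for all $\bt\in\N^n$, where $P_{\bs}$ is the polynomial
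\begin{equation}\label{eq:key}
P_{\bs}(\bt)=\sum_{\bm\ge\zero}\binom{\bt}{\bm}f(\bm\bs)
=\sum_{\bm\ge\zero}\frac{\bt^{\bm}}{\bm!}\,b(\bm\bs).
\end{equation}
\end{lemma}

\begin{proof}
Sum \eqref{eq:A} over the sublists of $\bs$. Each $\bm\ge\zero$ appears once, for the sublist on which it is positive, and this gives the first equality in \eqref{eq:oracle}. The second holds because, for $k=|\bm|$, there are $k!/\bm!$ sequences of positions $(c_1,\dots,c_k)$ in which each $c$ occurs $m_c$ times.

Now replace $\bs$ with $\bt\bs$ in the last expression of \eqref{eq:oracle}. The term $b(a_{c_1},\dots,a_{c_k})$ is then repeated $t_{c_1}\cdots t_{c_k}=\bt^{\bm}$ times, so $\hat f(\bt\bs)$ equals the second sum in \eqref{eq:key}. By \eqref{eq:coupling} it also equals the first sum, since $\binom{\bt}{\bm}$ sublists of $\bt\bs$ keep $m_c$ of the $t_c$ copies of each $a_c$. Both sums are finite, so they are equal as polynomials.
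\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:A}, and apply \eqref{eq:stirling} to each variable in \eqref{eq:key}. Comparing the coefficients of $\binom{\bt}{\bm}$ gives \eqref{eq:C}, and comparing those of $\bt^{\bm}$ gives \eqref{eq:D}. For $\bm=\one$, identity \eqref{eq:C} is \eqref{eq:A} and identity \eqref{eq:D} is \eqref{eq:B}. Finally, assume \eqref{eq:B}. By Lemma~\ref{lem:triangular}, some $b'$ satisfies \eqref{eq:A} with the same $f$. We have just shown that $b'$ then satisfies \eqref{eq:B}, so $b'=b$. The four identities are therefore equivalent.

By Lemma~\ref{lem:triangular}, it remains to show that, under \eqref{eq:A}, the family $\hat f$ is an oracle component if and only if $b$ is additive.

Suppose that $\hat f$ is an oracle component, and let $a,a'$ be parallel. Merging $u$ copies of $a$ with $u$ copies of $a'$, one pair at a time, gives
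\[
P_{(a\|a',\bs)}(u,\bt)=P_{(a,a',\bs)}(u,u,\bt)
\qquad\text{for all }u\in\N,\ \bt\in\N^n .
\]
By the second sum in \eqref{eq:key}, the coefficient of $u\,t_1\cdots t_n$ is $b(a\|a',\bs)$ on the left and $b(a,\bs)+b(a',\bs)$ on the right. This is \eqref{eq:additive}.

Conversely, suppose that $b$ is additive. A null input satisfies $o\|o=o$, so $b$ vanishes on every list that contains one. Hence a sum $\sum_{e\in\bs}b(\dots,e,\dots)$, with the other arguments fixed, does not change when two parallel entries of $\bs$ are merged or a null entry is deleted. Applying this in turn to each of the $k$ inner sums in \eqref{eq:oracle} gives \eqref{eq:axioms}.
\end{proof}

\begin{remark}
The first equality in \eqref{eq:oracle}, which builds an oracle component from its basis components, is \cite[Theorem 4.12]{SHA}.
\end{remark}

\begin{exmp}
Take one cell type, real states, real weights under addition, and the quadratic response $\hat f(\bs)=(\sum_c w_c\xi_c)^2$ considered in \cite{SHA}. For a single input $a$ with $w\xi=v$,
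\[
P_{(a)}(t)=v^2\binom t1+2v^2\binom t2=2v^2\,\frac{t^2}{2!}.
\]
Thus $f(a)=v^2$ and $b(a)=0$, while $f(a,a)=b(a,a)=2v^2$.
\end{exmp}

\subsection{Basis components from the oracle component}

The proof of the main theorem is complete. The same polynomial also gives the remaining conversion, from $\hat f$ to $b$, for which \cite{SHA} uses eight further lemmas.

The $r$-Stirling numbers of the first kind \cite{Br} are given, for $p\ge r\ge0$, by
\[
\sum_{k\ge0}\St_1^{\,r}(p,k)\,y^k=y^r(y+r)(y+r+1)\cdots(y+p-1).
\]
This restates their recurrence $\St_1^{\,r}(p,k)=(p-1)\St_1^{\,r}(p-1,k)+\St_1^{\,r}(p-1,k-1)$, with $\St_1^{\,r}(r,k)=\delta_{r,k}$. For $K\ge M\ge0$ and $r\ge0$, put
\[
C(K,M,r):=\frac{r!}{(K-M)!}\,\St_1^{\,M+1}(K+1,r+M+1),
\]
so that
\begin{equation}\label{eq:Cgen}
\sum_{r\ge0}C(K,M,r)\frac{y^r}{r!}
=\frac{(y+M+1)\cdots(y+K)}{(K-M)!}=\binom{K+y}{K-M}.
\end{equation}
Below, a subscript $j$ on a bold symbol selects the positions of type $j$.

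\begin{theorem}[{\cite[Theorem 4.14]{SHA}}]
Let $\hat f\in\hat{\mathcal F}_i^{<\infty}$, and let $\bK\in\N^T$ be such that $f(\bs)=0$ unless $\cK(\bs)\le\bK$. Then the basis components of $\hat f$ are
\begin{equation}\label{eq:inverse}
b(\bs)=(-1)^{|\bs|}\sum_{\obs\subseteq\bs}\;
\sum_{\substack{\bM\ge\one\\ \cK(\bM\obs)\le\bK}}
\frac{(-1)^{|\bM|}}{\prod_c M_c}
\Bigl[\,\prod_{j\in T}C\bigl(K_j,|\bM_j|,|\bs_j\setminus\obs_j|\bigr)\Bigr]\hat f(\bM\obs),
\end{equation}
where $\bM$ is indexed by the positions of $\obs$.
\end{theorem}

\begin{proof}
Let $n=|\bs|$ and $G=\{\bM\in\N^n:\cK(\bM\bs)\le\bK\}$. Let $\Pi$ be the space of rational polynomials of total degree at most $K_j$ in $\bt_j$ for every $j$. It has dimension $|G|$. For $\bM\in G$, put
\[
\ell_{\bM}(\bt)=\binom{\bt}{\bM}\prod_{j\in T}\binom{K_j-|\bt_j|}{K_j-|\bM_j|}\in\Pi .
\]
These are products of the standard Lagrange polynomials for the regular grid on a simplex (see, e.g., \cite{Ol}). At a point $\bt\in G$, the first factor vanishes unless $\bt\ge\bM$, and the product vanishes unless $|\bt_j|\le|\bM_j|$ for all $j$. So $\ell_{\bM}$ is $1$ at $\bM$ and $0$ elsewhere on $G$. The $\ell_{\bM}$ therefore form a basis of $\Pi$, and $Q=\sum_{\bM\in G}Q(\bM)\ell_{\bM}$ for every $Q\in\Pi$. By hypothesis, each $\binom{\bt}{\bm}$ with a non-zero coefficient in \eqref{eq:key} lies in $\Pi$, so
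\[
P_{\bs}(\bt)=\sum_{\bM\in G}\ell_{\bM}(\bt)\,\hat f(\bM\bs).
\]

The coefficient of $t_1\cdots t_n$ on the left is $b(\bs)$. To find it in $\ell_{\bM}$, let $\obs$ be the sublist on which $\bM$ is positive. For each position $c$ of $\obs$, the factor $\binom{t_{c}}{M_c}$ has no constant term, so it must supply $t_c$, which it does with coefficient $(-1)^{M_c-1}/M_c$. The factor indexed by $j$ must then supply the product of the $r_j=|\bs_j\setminus\obs_j|$ remaining variables of type $j$. By \eqref{eq:Cgen} with $y=-|\bt_j|$, it does so with coefficient $(-1)^{r_j}C(K_j,|\bM_j|,r_j)$. The signs multiply to $(-1)^{|\bM|+|\bs|}$, and grouping the terms by $\obs$ gives \eqref{eq:inverse}.
\end{proof}

\section{Conclusion}

An oracle component of finite coupling order is a polynomial in the multiplicities of its inputs. The three representations in \cite{SHA} are the values, the Newton coefficients and the Taylor coefficients of that polynomial. The decomposition theorem and its conversion formulas then follow by counting and comparing coefficients.

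\end{document}
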